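\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill
  $\blacksquare$\par\medskip}

\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\bbr{{\mathbb R}}

\begin{document}
\title{An Elementary Proof of Concentration for Infinitely Divisible
Vectors with Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the concentration inequality of Houdr\'e and
Reynaud-Bouret for Lipschitz functions of an integrable infinitely divisible
vector with independent components and no Gaussian part. The proof rests on
the bound $1+z\le e^z$, on Jensen's inequality and on the convergence in law
of a random walk.
\end{abstract}

\baselineskip=18pt
This note reproves the main result of Houdr\'e and Reynaud-Bouret
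\cite[Theorem~1]{hr} without the covariance representation on which their
argument depends. No logarithmic Sobolev inequality, stochastic calculus or
differential inequality takes its place. The complete proof consists of
Lemma~\ref{lem1} and the few lines following Theorem~\ref{thm1}. We then
deduce the two other theorems of \cite{hr}, with smaller constants. The three
theorems are numbered as in that paper.

We write $X\sim ID(\gamma,0,\nu)$ when $X$ is an infinitely divisible (i.d.)
vector in $\bbr^d$ with no Gaussian part, so that for $\xi\in\bbr^d$,
\begin{equation}\label{lk}
\bbe e^{i\langle \xi,X\rangle}=\exp\left\{i\langle \xi,\gamma\rangle
+\int_{\bbr^d}\left(e^{i\langle \xi,u\rangle}-1
-i\langle \xi,u\rangle{\bf 1}_{\|u\|\le 1}\right)\nu(du)\right\}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, $\gamma\in\bbr^d$, and the L\'evy
measure $\nu$ satisfies $\nu(\{0\})=0$ and
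$\int(1\wedge\|u\|^2)\nu(du)<+\infty$. Independence of the components of $X$
amounts to $\nu$ being carried by the coordinate axes (see \cite{s}). In that
case, for Borel $F\ge0$,
\begin{equation}\label{axes}
\int_{\bbr^d}F\,d\nu=\sum_{k=1}^d\int_{\bbr}F(ue_k)\,\tilde\nu_k(du),
\end{equation}
where $e_1,\dots,e_d$ is the canonical basis and $\tilde\nu_k$ is the L\'evy
measure of $X_k$.

Let $\psi(z)=e^z-1-z$, a nonnegative convex function vanishing at $0$. For
continuous $g:\bbr^d\to\bbr$, put $\Delta_ug(x)=g(x+u)-g(x)$ and
$$H(g)=\sup_{x\in\bbr^d}\int_{\bbr^d}\psi(\Delta_ug(x))\,\nu(du)
\in[0,+\infty].$$
The idea is to approximate $X$ by a random walk with $n$ steps. Moving the
average over one step inside the exponential costs at most $H(g)/n$, and
averaging does not increase $H$. Independence of the components plays no role
at this stage.

\begin{lem}\label{lem1}
Let $X\sim ID(\gamma,0,\nu)$, and let $g:\bbr^d\to\bbr$ be continuous with
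$\bbe|g(X)|<+\infty$. Then
\begin{equation}\label{key}
\bbe e^{g(X)}\le e^{\bbe g(X)+H(g)}.
\end{equation}
\end{lem}

\begin{proof}
We may assume that $H(g)<+\infty$, and we first take $g$ bounded. Let $\nu_n$
be the restriction of $\nu$ to $\{\|u\|>n^{-1/5}\}$. Its mass $\lambda_n$ is at
most $n^{2/5}\int(1\wedge\|u\|^2)\nu(du)=o(\sqrt n)$. For $n$ large, let $Y$
have law $(1-\lambda_n/n)\delta_0+\nu_n/n$, and set $Pg(x)=\bbe g(x+Y)$.

The atom at $0$ contributes nothing to $\bbe\psi(\Delta_Yg(x))$, which is
therefore at most $H(g)/n$. Since $1+z\le e^z$, we have pointwise on $\bbr^d$,
\begin{equation}\label{step}
P(e^g)=e^g\bigl(1+Pg-g+\bbe\psi(\Delta_Yg)\bigr)\le e^{Pg+H(g)/n}.
\end{equation}
Also $H(Pg)\le H(g)$, because Jensen's inequality gives, for every $x$,
$$\int\psi(\Delta_uPg(x))\,\nu(du)
\le\bbe\int\psi(\Delta_ug(x+Y))\,\nu(du)\le H(g).$$
Applying \eqref{step} in turn to $g,Pg,\dots,P^{n-1}g$ thus yields
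$P^n(e^g)\le e^{P^ng+H(g)}$. At the point
$\gamma_n=\gamma-\int_{\|u\|\le1}u\,\nu_n(du)$, this reads
\begin{equation}\label{walk}
\bbe e^{g(S_n)}\le e^{\bbe g(S_n)+H(g)},\qquad S_n=\gamma_n+Y_1+\dots+Y_n,
\end{equation}
the $Y_j$ being independent copies of $Y$.

Now fix $\xi$ and let $z_n=\int(e^{i\langle\xi,u\rangle}-1)\nu_n(du)$. As
$|z_n|\le2\lambda_n=o(\sqrt n)$,
$$\bbe e^{i\langle\xi,S_n\rangle}
=e^{i\langle\xi,\gamma_n\rangle}(1+z_n/n)^n
=e^{i\langle\xi,\gamma_n\rangle+z_n+o(1)},$$
and $i\langle\xi,\gamma_n\rangle+z_n$ is the exponent of \eqref{lk} with
$\nu_n$ in place of $\nu$. By dominated convergence and L\'evy's continuity
theorem, $S_n\to X$ in law, and \eqref{walk} gives \eqref{key}.

For unbounded $g$, let $g_m=\max(-m,\min(g,m))$. Then $\Delta_ug_m(x)$ lies
between $0$ and $\Delta_ug(x)$, so $H(g_m)\le H(g)$. Apply \eqref{key} to
$g_m$ and let $m\to\infty$, using Fatou's lemma on the left and dominated
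convergence on the right.
\end{proof}

For a nondecreasing $h:[0,+\infty)\to[0,+\infty]$ with $h(0)=0$, we set
$$h^{-1}(y)=\sup\{t\ge0:h(t)\le y\},\qquad y\ge0.$$
This extends the usual inverse, and a smaller $h$ has a larger $h^{-1}$. When
$\beta=0$, the quotient $(e^{t\beta}-1)/\beta$ is read as $t$. Here is the
main theorem.

\begin{thm}\label{thm1}
Let $X\sim ID(\gamma,0,\nu)$ have independent components, with
$\bbe\|X\|<+\infty$. Suppose that $f:\bbr^d\to\bbr$ and $b_1,\dots,b_d\ge0$
satisfy
\begin{equation}\label{bk}
|f(x+ue_k)-f(x)|\le b_k|u|,\qquad x\in\bbr^d,\ u\in\bbr,\ 1\le k\le d,
\end{equation}
and define, for $t\ge0$,
$$h_f(t)=\sup_{x\in\bbr^d}\sum_{k=1}^d\int_{\bbr}|f(x+ue_k)-f(x)|^2\,
\frac{e^{tb_k|u|}-1}{b_k|u|}\,\tilde\nu_k(du)\in[0,+\infty].$$
Then, for every $x>0$,
\begin{equation}\label{tail}
\bbp(f(X)-\bbe f(X)\ge x)\le e^{-\int_0^xh_f^{-1}(y)dy}.
\end{equation}
\end{thm}

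\begin{proof}
By \eqref{bk}, $f$ is Lipschitz, so $f(X)$ is integrable. For $|z|\le\beta$
and $t\ge0$,
$$\psi(tz)\le z^2\sum_{j\ge2}\frac{t^j\beta^{j-2}}{j!}
=z^2\int_0^t\frac{e^{s\beta}-1}{\beta}\,ds.$$
Take $z=f(x+ue_k)-f(x)$ and $\beta=b_k|u|$, integrate against $\tilde\nu_k$
and sum over $k$. In view of \eqref{axes}, this gives
$H(tf)\le\int_0^th_f(s)ds$. Lemma~\ref{lem1} and Markov's inequality then show
that, for $x>0$,
$$\bbp(f(X)-\bbe f(X)\ge x)\le e^{-tx+H(tf)}\le e^{-\int_0^t(x-h_f(s))ds}.$$
The function $h_f$ is nondecreasing. So, as $t$ increases to $h_f^{-1}(x)$,
the last integral increases to the area of
$\{(s,y):s\ge0,\ h_f(s)\le y\le x\}$, which is $\int_0^xh_f^{-1}(y)dy$.
\end{proof}

\begin{rem}\label{rem1}
(i) Theorem~\ref{thm1} contains \cite[Theorem~1]{hr}, with the same function
$h_f$ and the same exponent. There, $\|X\|$ is assumed to have an exponential
moment, $t$ is kept below
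$M=\sup\{t>0:\max_k\bbe e^{tb_k|X_k|}<+\infty\}$, and the range of $x$ is
restricted accordingly. Since our proof allows $h_f$ to be infinite, it does
not need the correspondence between exponential moments of $X$ and of $\nu$.
Naturally, \eqref{tail} is informative only if $h_f(t)<+\infty$ for some
$t>0$.

(ii) The proof in \cite{hr}, which follows Houdr\'e \cite{h} and appears again
in \cite[Corollary~1]{hmr}, starts from the covariance representation of
\cite{hps}. That identity involves an interpolating family of i.d.\ vectors
$(U,V)$ in $\bbr^{2d}$. One has to separate the increments at $U$ from those
at $V$, and then integrate a differential inequality for the Laplace
transform. The Poisson space results of \cite{hp,bhp,gl} also rest on
covariance identities. A second route to such estimates is to prove a modified
logarithmic Sobolev inequality and run Herbst's argument. Wu \cite{w} obtains
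the required inequality by stochastic calculus. Kontoyiannis and Madiman
\cite{km}, who simplified the proofs of \cite{h,w} for compound Poisson laws
on the nonnegative integers, obtain it by tensorizing an inequality of Bobkov
and Ledoux \cite{bl} and passing to the limit. Both routes thus begin with a
separate theorem, on covariance or on entropy, which must then be converted
into a bound on the Laplace transform. Above, these two stages are replaced
by the iteration of \eqref{step} and one passage to the limit in law.

(iii) We do not claim \eqref{key} as a new inequality, since bounds of this
type are known on Poisson space \cite{w,gl}. The devices in its proof also
have a history. Iterating a one step Laplace bound is the classical martingale
method, in which $\psi$ is familiar from Freedman \cite{f}, and Ollivier
\cite{o} uses this iteration in operator form for Lipschitz functions of
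Markov chains. Bobkov and Ledoux \cite{bl} reach the Poisson law through
Bernoulli trials. The closest argument known to us is that of Joulin
\cite[Theorem~3.1]{j} (see also Schmuckenschl\"ager \cite{sch}), who treats
continuous time chains with bounded jumps by It\^o's formula and an
exponential supermartingale. Our simplification is to work in discrete time
and to carry $H$ itself through the iteration, rather than a Lipschitz
constant. This keeps the supremum over $x$ outside the sum and the integral,
as $h_f$ requires, and it needs no bound on the jumps.
\end{rem}

We turn to the estimates of \cite{hr} which involve the Euclidean Lipschitz
constant, that is, a number $a>0$ such that $|f(x)-f(y)|\le a\|x-y\|$ for all
$x,y$. To shorten the formulas, let
$$I_{k,p}(t)=\int_{\bbr}|u|^p(e^{t|u|}-1)\,\tilde\nu_k(du),\qquad t\ge0.$$

\begin{thm}\label{thm2}
Let $X$ be as in Theorem~\ref{thm1}, with
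$0<\sigma^2=\sum_{k=1}^d{\rm Var}\,X_k<+\infty$, and let $f$ be Lipschitz with
constant $a>0$. Then, for every $x>0$,
$$\bbp\left(f(X)\ge\bbe f(X)+\sqrt2\,a\sigma+ax\right)
\le e^{-\int_0^xh^{-1}(y)dy},$$
where
$$h(t)=2\max_{1\le k\le d}I_{k,1}(t)+\frac1{2\sigma^2}\sum_{k=1}^dI_{k,3}(t).$$
\end{thm}

\begin{proof}
We use the auxiliary function of \cite{hr},
$$\phi(x)=\sqrt{\bbe\|x-X\|^2}=\sqrt{\|x-\bbe X\|^2+\sigma^2}.$$
By the Cauchy--Schwarz inequality, $f(x)-\bbe f(X)\le a\phi(x)$ and
$\bbe\phi(X)\le\sqrt2\,\sigma$. The event in question is therefore contained
in $\{\phi(X)-\bbe\phi(X)\ge x\}$. Now $\|\nabla\phi\|\le1$ and
$0\le\partial_k^2\phi=(1-(\partial_k\phi)^2)/\phi\le1/\sigma$. Hence $\phi$
satisfies \eqref{bk} with $b_k=1$ and, by Taylor's formula,
$$|\phi(x+ue_k)-\phi(x)|^2\le2u^2(\partial_k\phi(x))^2+\frac{u^4}{2\sigma^2}.$$
Thus $h_\phi\le h$, and Theorem~\ref{thm1} applied to $\phi$ gives the result.
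\end{proof}

The last theorem uses both $a$ and the $b_k$. In \cite{hr} it has a proof of
its own, which returns to the covariance representation. Once $f$ is replaced
by a suitable smooth majorant, it too follows from Theorem~\ref{thm1}.

\begin{thm}\label{thm3}
Let $X$, $f$ and $b_1,\dots,b_d$ be as in Theorem~\ref{thm1}, and let $f$ be
Lipschitz with constant $a>0$. Then, for every $\varepsilon>0$ and $x>0$,
$$\bbp\left(f(X)\ge f(0)+a\,\bbe(\|X\|-\varepsilon)^++a\varepsilon+x\right)
\le e^{-\int_0^xh^{-1}(y)dy},$$
where
$$h(t)=a\left(\sum_{k=1}^dI_{k,1}(tb_k)^2\right)^{1/2}
+\frac a{2\varepsilon}\sum_{k=1}^dI_{k,2}(tb_k).$$
\end{thm}

\begin{proof}
Consider the compact convex set
$K=\{\theta\in\bbr^d:\|\theta\|\le a,\ |\theta_k|\le b_k\mbox{ for all }k\}$,
and let
$$G(x)=\max_{\theta\in K}\left(\langle\theta,x\rangle
-\frac{\varepsilon}{2a}\|\theta\|^2\right).$$
We claim that
\begin{equation}\label{sandwich}
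f(x)-f(0)\le\max_{\theta\in K}\langle\theta,x\rangle
\le G(x)+\frac{a\varepsilon}2\le a(\|x\|-\varepsilon)^++a\varepsilon.
\end{equation}
For smooth $f$, the first inequality is the mean value theorem, since
$\nabla f$ takes its values in $K$. It extends to general $f$ by
mollification, which preserves the bounds $a$ and $b_k$. The second inequality
holds because $\|\theta\|\le a$ on $K$. For the third, put $r=\|\theta\|\le a$
and note that
$\langle\theta,x\rangle\le a(\|x\|-\varepsilon)^++r\varepsilon$, while
$r-r^2/(2a)\le a/2$. By \eqref{sandwich}, the event in question is contained
in $\{G(X)-\bbe G(X)\ge x\}$.

Completing the square shows that the maximum defining $G(x)$ is attained at
the projection $\theta(x)$ of $ax/\varepsilon$ onto $K$. The map
$x\mapsto\theta(x)$ is therefore Lipschitz with constant $a/\varepsilon$.
Moreover
$\langle\theta(x),v\rangle\le G(x+v)-G(x)\le\langle\theta(x+v),v\rangle$, so
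that $\nabla G(x)=\theta(x)$. It follows that $G$ satisfies \eqref{bk}, and
also
$$|G(x+ue_k)-G(x)|\le|\theta_k(x)|\,|u|+\frac{au^2}{2\varepsilon}.$$
Multiplying these two bounds and using $\|\theta(x)\|\le a$, we obtain
$$h_G(t)\le\sup_{x\in\bbr^d}\sum_{k=1}^d\left(|\theta_k(x)|\,I_{k,1}(tb_k)
+\frac a{2\varepsilon}I_{k,2}(tb_k)\right)\le h(t).$$
Theorem~\ref{thm1} applied to $G$ completes the proof.
\end{proof}

\begin{rem}\label{rem2}
Theorem~2 of \cite{hr} has $4h$ in place of the function $h$ of
Theorem~\ref{thm2}, and Theorem~3 of \cite{hr} has $2h$ in place of the
function $h$ of Theorem~\ref{thm3}. Both are thus implied by the statements
above.
\end{rem}

All three theorems of \cite{hr} therefore follow from the one step bound
\eqref{step}. We have not addressed the question which closes that paper,
namely whether the shifts of order $a\sqrt d$ in Theorems~\ref{thm2}
and~\ref{thm3} can be removed. For the Euclidean norm of a vector with iid
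components and an exponential moment, dimension free deviation bounds from the
mean itself are proved in \cite{hmr}.

\baselineskip=14pt
\end{document}
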